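# Sorting Without Learning in the El Farol Bar Problem: Self-Segregation in the Evolutionary Minority Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the El Farol bar problem, with capacity one half, when nobody learns. Each of $N$ agents attends with a fixed probability $p$, earns a prize for choosing well and pays a fine for choosing badly. An agent who has lost an endowment $d$ is replaced by a newcomer whose $p$ is uniformly random. This is the evolutionary minority game, in which simulations have shown since 1999 that the population drifts towards the extremes. We prove that it sorts completely, as $N\to\infty$, in two regimes.

First, let the prize equal the fine, let $N^{1/2+\varepsilon}\le d\le N^{1/\varepsilon}$, and start from a population of newcomers. After $Td\sqrt N$ weeks, where $T\to\infty$ is at most a small power of $N$, the density of agents at an interior point $p$ is asymptotic to $1/(2p(1-p)\log T)$. Second, let the prize exceed the fine by a proportion much larger than $1/N$ and much smaller than $1/\sqrt N$. Then, almost surely, for every endowment and every start, the long-run average distance per agent from the pure Nash equilibria is $o(1)$.

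## 1 Introduction

Arthur (1994) used the El Farol bar to ask how boundedly rational people share a resource that is enjoyable only when uncrowded. Whitehead (2008), building on Duffy and Hopkins (2005), answered that they *sort*. Under Erev and Roth (1998) reinforcement learning, play converges to a pure Nash equilibrium, so the population divides into regulars and people who stay at home.

Whitehead also remarks that the behavioural rules present in a population are probably regulated by an evolutionary process. Would such a process produce sorting on its own? The standard model for this question is the evolutionary minority game of Johnson, Hui, Jonson and Lo (1999). Its agents neither learn nor imitate. Failures are removed, and their replacements are drawn blindly. Simulations show a drift towards extreme behaviour, called *self-segregation*. To our knowledge it has never been proved.

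Our contribution is threefold. First, we prove self-segregation with equal prize and fine, for polynomial endowments above $N^{1/2+\varepsilon}$ and over a polynomial number of generations. In this regime segregation is complete: the proportion of agents who appreciably randomise tends to zero.

Second, in the same regime we find the distribution of behaviour and the size of the fluctuations in attendance, with their exact constants. The mean squared deviation of attendance from $N/2$ falls to order $N/\log N$. Blind replacement therefore outperforms the symmetric mixed equilibrium by an unbounded factor.

Third, when the prize slightly exceeds the fine, we prove sorting in time average over the infinite horizon, with no restriction on the endowment or the initial population.

The intuition is as follows. An agent who randomises sometimes tips the balance against their own choice. This costs an amount proportional to $p(1-p)$ each week. If neither action has a lasting advantage, lifetimes are therefore proportional to $1/(p(1-p))$. For a uniformly drawn $p$ this has infinite mean, so nearly every place is eventually held by an extreme agent.

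The difficulty is the proviso. Extreme agents are also the most exposed to a run of bad weeks for their action. Their bankruptcies shift attendance, which can set off a run in the other direction. Most of the proof consists of showing that these oscillations do not build up.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the results and proves the main one. Section 5 concludes. The remaining proofs are in the appendices.

## 2 The El Farol Bar Problem

### 2.1 Individual Learning

The arguments of Duffy and Hopkins (2005) and Whitehead (2008) rest on a potential function. Reinforcement moves each mixed strategy, on average, in a direction that raises the potential, and mixed equilibria are unstable. This approach is unavailable here, because a replacement is a large jump to a strategy chosen without regard to payoffs.

### 2.2 The Evolutionary Minority Game

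Johnson et al. (1999) combined the payoffs of the Minority Game (Challet and Zhang 1997) with replacement of unsuccessful agents, and observed a U-shaped distribution of $p$. In their formulation $p$ is the probability of following a public forecast. Since the forecast only relabels the actions each week, it can be omitted (Burgos and Ceva 2000). We take the version in which a new $p$ is drawn from the whole unit interval.

The closest earlier work is the mean-field theory of Lo, Hui and Johnson (2000). They identified the self-interaction cost proportional to $p(1-p)$ and took the frequency of a type to be inversely proportional to its rate of loss. The shape $1/(p(1-p))$ is thus anticipated by their heuristic, which does not control collective fluctuations.

Those fluctuations can matter greatly. Hod and Nakar (2002) found in simulations that a prize below the fine can produce *clustering* around $p=1/2$. Nakar and Hod (2002) linked this to temporal oscillations. Chen, Wang and Yuan (2003) gave an approximate theory of how the outcome depends on the population, the prize and the endowment.

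## 3 A Model of the El Farol Bar Problem

### 3.1 The Stage Game

There are $N$ players, with $N$ odd. Player $i$ goes to the bar ($a_i=1$) or stays at home ($a_i=-1$). The bar is crowded if $A=\sum_i a_i$ is positive, so the winning action is $e=-\operatorname{sgn}A$. Winners receive a prize $R>0$ and losers pay a fine of $1$. The payoff is therefore
$$\pi_i=\tfrac{R+1}{2}(r+a_ie),\qquad r=\tfrac{R-1}{R+1}.$$

The pure Nash equilibria are the profiles with attendance $(N\pm1)/2$. If player $i$ goes with probability $p_i$, we measure the distance from sorting by
$$\Lambda=\min_y\frac1N\sum_i|p_i-y_i|,$$
where $y\in\{0,1\}^N$ ranges over these equilibria. Write
$$m_i=2p_i-1,\qquad \delta_i=1-m_i^2,\qquad X=\sum_i m_i,\qquad V=\sum_i\delta_i,\qquad s=E[\operatorname{sgn}A].$$
Thus $X$ and $V$ are the mean and variance of $A$. Rounding each $p_i$ and then correcting attendance gives
$$\Lambda\le (V+|X|)/N. \tag{1}$$

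### 3.2 Evolution

Each of the $N$ places is held by an individual with a fixed *gene* $m\in[-1,1]$ and a positive wealth. The endowment is $d\ge1$.

**Initial conditions.** In the *standard start*, the occupants at date $0$, called founders, have wealth $d$ and independent uniform genes.

**Choice rule.** In week $t=0,1,\dots$ each occupant independently goes with probability $(1+m)/2$.

**Updating rule.** Payoffs are added to wealth. An individual whose wealth is no longer positive dies at date $t+1$. The place passes to a newborn with wealth $d$ and an independent uniform gene.

The quantities $X_t,V_t,s_t,\Lambda_t$ refer to the genes present at date $t$.

### 3.3 Expected Payoffs

Let $A_{-i}=A-a_i$ and $\operatorname{sgn}0=0$.

**Proposition 1.** *Given the genes,*
$$E[a_ie]=-m_iE[\operatorname{sgn}A_{-i}]-\Pr(A_{-i}=0)=-m_is-\delta_i\Pr(A_{-i}=0). \tag{2}$$

**Proof.** Since $A_{-i}$ is even, $\operatorname{sgn}A=\operatorname{sgn}A_{-i}+a_i\mathbf 1\{A_{-i}=0\}$. Take expectations of this identity and of its product with $a_i$. ∎

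We use the following standard facts about a sum $Y$ of independent signs with mean $x$ and variance $v$. They are collected in Pitman (1997), except for the median bound (F4), which is due to Jogdeo and Samuels (1968).

- **(F1)** For $j$ of the right parity, $\Pr(Y=j)=\sqrt{2/(\pi v)}\exp(-(j-x)^2/2v)+O(1/v)$. In particular, $\Pr(Y=j)\le C/\sqrt{1+v}$.
- **(F2)** $E[\operatorname{sgn}Y]=\operatorname{erf}(x/\sqrt{2v})+O(v^{-1/2})$.
- **(F3)** $Y$ is unimodal, with mode within $2$ of $x$.
- **(F4)** If the number of terms is odd and $x\ge1$, then $E[\operatorname{sgn}Y]\ge0$.

## 4 Long-run Behaviour in the Evolutionary Game

**Theorem 1 (Main Result).** *For every $\varepsilon>0$ there is $\gamma_0>0$ with the following property. Use the standard start, and let $N\to\infty$ with*
$$N^{1/2+\varepsilon}\le d\le N^{1/\varepsilon},\qquad |R-1|\le N^{-1/2-\varepsilon}.$$
*Consider a date $t=Td\sqrt N$, where $T\to\infty$ and $T\le N^{\gamma_0}$. The following hold in probability.*

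*(a) For fixed $0<a<b<1$, the proportion of agents with $p\in[a,b]$ is*
$$\frac{1+o(1)}{2\log T}\int_a^b\frac{dp}{p(1-p)}.$$

*(b) For fixed $0<b<1$, the proportions with $p\le T^{-b}$ and with $p\ge1-T^{-b}$ both tend to $(1-b)/2$.*

*(c) Given the genes, the mean squared deviation of attendance from $N/2$ is $(1+o(1))N/(2\log T)$. Moreover, $\Lambda_t=O(1/\log T)$.*

The lower bound on $d$ has a simple meaning. A typical life lasts about $d\sqrt N$ weeks, during which luck moves wealth by about $(d\sqrt N)^{1/2}$. Bankruptcy therefore reflects expected payoffs precisely when $d\gg\sqrt N$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every odd $N$, every $R>1$, every $d\ge1$ and every initial population, with probability one*
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\Lambda_u\le C\Big(r\sqrt N+\frac1{\sqrt{rN}}\Big).$$
*The bound tends to zero when $1/N\ll R-1\ll1/\sqrt N$.*

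**Proof.** See Sections B.1–B.3 in Appendix B. ∎

Some restriction on the prize is necessary.

**Proposition 2.** *If $R<1$, then $\liminf_t t^{-1}\sum_{u<t}\Lambda_u\ge(1-R)/32$ with probability one.*

**Proof.** See Section B.4 in Appendix B. ∎

We prove Theorem 1 in three stages. The first shows that expected attendance settles within $o(\sqrt N)$ of $N/2$. The second shows that, after the first generation, neither action has an appreciable cumulative advantage. The last applies renewal theory.

### 4.1 Proof of Main Result: First Stage

We may assume $\varepsilon\le1/10$. Put $H=N^\gamma$ and $\gamma_0=\gamma/3$. A quantity is *negligible*, written $o^*$, if it is $O(N^{-c})$ for all sufficiently small $\gamma$, where $c>0$ depends only on $\varepsilon$. Negligible quantities remain so after taking roots or multiplying by fixed powers of $H$. We do this finitely often, so one $\gamma>0$ serves throughout.

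Here and in Appendix A, constants may depend on $\varepsilon$. Lemmas 1–6 hold with probability tending to one, simultaneously for all the dates and parameters that they mention.

Define
$$\kappa_t=\sqrt{\frac{2}{\pi V_t}}\exp\Big(-\frac{X_t^2}{2V_t}\Big),\qquad \tau_t=\frac1d\sum_{u<t}\kappa_u,\qquad S_t=-\frac1d\sum_{u<t}s_u.$$
We call $\tau$ the *clock*. The process $S$ measures the cumulative advantage of going to the bar.

Number individuals in order of birth, breaking ties by place, and let $b_k$ be the birth date of $k$. Define the *virtual wealth*
$$g_k(\sigma,z)=1+m_k(z-S_{b_k})-\delta_k(\sigma-\tau_{b_k}).$$
Let $NB_t$ be the number born by date $t$, including founders. Let $NdW_t$ be total wealth, and put $v_t=V_t/N$.

Let $\theta$ be the smaller of $\lfloor d\sqrt N H^{1/3}\rfloor$ and the first date at which one of the following fails:
$$v_t\ge1/H,\qquad X_t^2\le V_t\log H,\qquad |S_t|\le2,\qquad B_t\le H. \tag{3}$$
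Up to and including $\theta$ we have $\tau_t\le H^{5/6}$ and $|S_t|\le3$. Clock steps are at most $N^{-1/2}$, and at most $M=\lfloor2HN\rfloor$ individuals are born. We shall show that (3) still holds at $\theta$.

#### 4.1.1 The Distribution of Wealth

**Lemma 1.** *Let $t\le\theta$. An individual $k$ who is alive at $t$, or dies at $t$, has wealth $d\,(g_k(\tau_t,S_t)+o^*)$. Also,*
$$W_t=B_t-\sum_{u<t}v_u(\tau_{u+1}-\tau_u)-\frac1{Nd}\sum_{u<t}X_us_u+o^*.$$

**Proof.** See Section A.1 in Appendix A. ∎

Angle brackets denote an average over a uniform gene, with all other quantities held fixed. For all real $x,\Delta$ and $|y|\le2/3$,
$$\big\langle\mathbf 1\{|1+m\Delta-\delta x-y|\le\zeta\}\big\rangle\le C\sqrt\zeta. \tag{4}$$
Indeed, this quadratic in $m$ is at least $1/3$ at one of $m=\pm1$. If it is bounded by $\zeta$ on a set of measure $l$, interpolation at three points of that set at least $l/3$ apart gives $1/3\le C\zeta/l^2$.

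**Lemma 2.** *Let $\sigma\in[0,H]$, $|z|\le3$ and $|y|\le1/2$. Let $I$ be an interval, and let $f$ be one of $1,m,\delta$. Let $F_k$ be one of*
$$m_kS_{b_k},\qquad g_k(\sigma,z)_+,\qquad f(m_k)\mathbf 1\{m_k\in I,\ g_k(\sigma,z)>y\}.$$
*Then $N^{-1}\sum_k(F_k-\langle F_k\rangle)=o^*$ over every block of consecutive individuals born by $\theta$. In particular, if $\zeta=o^*$, only $o^*N$ of these individuals have $|g_k(\sigma,z)|\le\zeta$.*

**Proof.** See Section A.2 in Appendix A. ∎

The next lemma excludes large waves of simultaneous bankruptcies.

**Lemma 3.** *There is $c_1\in(0,1/100]$, depending only on $\varepsilon$, such that the following holds with $\rho=N^{-c_1}$. For $t\le\theta$ and each integer $1\le j\le N^{1/3}$, at most $\rho^3\sqrt N$ living individuals have wealth in $(j-1,j]$.*

**Proof.** See Section A.3 in Appendix A. ∎

#### 4.1.2 Balance of Attendance

**Lemma 4.** *For $t\le\theta$ we have $|X_t|\le|X_0|+3\rho\sqrt N$. If also $t\ge Cd/\rho$, then $|X_t|\le3\rho\sqrt N$.*

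**Proof.** By Lemma 3, at most $\rho^3\sqrt N$ individuals die in a week. Hence $|X_{t+1}-X_t|\le\rho\sqrt N$.

We claim that if $X\ge\rho\sqrt N$ throughout $[u,t)$, with $t\le\theta$, then $X_t\le X_u+\rho\sqrt N$.

In these weeks $s\ge c\rho$, by (F2). Put $\mu=\rho N^{-1/4}$. By (2), an individual with $m\le-\mu$ has expected payoff at least $c\rho|m|$. For that individual's wealth $w$, the process $\exp(-c'\rho|m|w)$ is therefore a supermartingale during the stretch. Apply the maximal inequality and a union bound over places and starting dates. No such individual loses more than $\log^2N/(\rho|m|)$, which is $o(N^{1/3})$ and less than $d$.

Those among them who die were thus alive at $u$, with wealth $w=o(N^{1/3})$ and $|m|\le\log^2N/(\rho w)$. By Lemma 3, their values of $|m|$ sum to at most $C\rho^2\sqrt N\log^3N$. The individuals with $|m|<\mu$ number at most $2M\mu$, so they contribute at most $4H\rho^2\sqrt N$. In total, the negative genes that die have absolute sum at most $\rho\sqrt N/4$.

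Suppose there are $l$ deaths in the stretch. The new genes are $l$ consecutive terms of an independent uniform sequence. By Hoeffding's inequality, every such block among the first $M$ terms has sum at most $\sqrt l\log N$. Therefore
$$X_t-X_u\le\sqrt l\log N-\sum_{\text{deaths}}|m_k|+\rho\sqrt N/2.$$
If $l\le N^{4/5}$, the claim follows at once. Otherwise, at most $2MN^{-1/4}\le l/2$ individuals have $|m|\le N^{-1/4}$. The sum is then at least $lN^{-1/4}/2\ge\sqrt l\log N$, and the claim follows again.

The same argument applies to $-X$. So once $|X|\le\rho\sqrt N$, it never again exceeds $3\rho\sqrt N$. Until then $X$ keeps its sign, $|X_t|\le|X_0|+\rho\sqrt N$, and $|S_t|\ge c\rho t/d$. Since $|S_t|\le3$, this lasts at most $Cd/\rho$ weeks. ∎

We may assume $|X_0|\le\sqrt N(\log N)^{1/4}$, so $X_t/N=o^*$. By (F2), $|s|\le C(|X|+1)/\sqrt V$. Lemma 4 then gives $(Nd)^{-1}\sum_{u<\theta}|X_us_u|=o^*$. Hence Lemma 1 yields two expressions for total wealth, valid for $t\le\theta$:
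$$W_t=B_t-\sum_{u<t}v_u(\tau_{u+1}-\tau_u)+o^*, \tag{5}$$
$$W_t=\frac1N\sum_{k\text{ alive}}g_k(\tau_t,z)+o^*\qquad\text{for every }|z|\le3. \tag{6}$$

### 4.2 Proof of Main Result: Second Stage

#### 4.2.1 The First Generation

At first nobody is close to bankruptcy, and $S$ can swing widely. We show that these swings remove very few agents.

**Lemma 5.** *There is a negligible $\zeta>0$ such that the first date $t_1$ with $\tau_{t_1}\ge1-\zeta$ satisfies*
$$t_1<\theta,\qquad cd\sqrt N\le t_1\le Cd\sqrt N,\qquad B_{t_1}=1+o^*,\qquad S_{t_1}=o^*.$$

**Proof.** Take $t\le\theta$ with $\tau_t\le1$. Let $F$ be the proportion of founders who have died. Put $\beta=B_t-1$ and $\bar S=\max(1,\max_{u\le t}|S_u|)$, and let $\ell_k$ be the clock time lived by $k$ so far.

The sum in (5) equals $N^{-1}\sum_k\delta_k\ell_k$. Comparing (5) with (6) at $z=0$ gives
$$\beta-\frac1N\sum_{\text{dead}}\delta_k\ell_k=-\frac1N\sum_{\text{alive}}m_kS_{b_k}+o^*=\frac1N\sum_{\text{dead}}m_kS_{b_k}+o^*,$$
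where the last equality uses Lemma 2.

All deaths occurred in $FN$ places, so the left side is at least $\beta-\tau_tF$. Founders have $S_{b_k}=0$. There are $FN$ living and $(\beta-F)N$ dead non-founders. The two equalities therefore give, respectively,
$$\beta\le4F+o^*,\qquad (1-\tau_t)F\le(\bar S-1)(\beta-F)+o^*.$$
By Lemma 1, a surviving founder has $1+mS_u\ge-o^*$ for all $u\le t$. Hence $\bar S-1\le6F+o^*$. For some negligible $\eta\ge N^{-1/2}$ we conclude that
$$(1-\tau_t)F\le18F^2+\eta.$$

Set $\zeta=80\sqrt\eta$. Up to $\min(t_1,\theta)$ we have $1-\tau_t\ge\zeta/2$, so the inequality excludes $F\in[\sqrt\eta,2\sqrt\eta]$. By Lemma 3, $F$ cannot jump over this interval.

Thus $F$ and $\beta$ are negligible, $|S_t|\le1+o^*$, and $v_t=2/3+o^*$. With Lemma 4 this verifies (3). It also shows that $\kappa_t$ has order $N^{-1/2}$ after the first $Cd/\rho$ weeks, and no larger order before. The assertions about $t_1$ follow.

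Finally, a founder's virtual wealth at $t_1$ is at most $m(m+S_{t_1})+\zeta$. For $m$ between $-S_{t_1}/4$ and $-3S_{t_1}/4$, this is at most $\zeta-3S_{t_1}^2/16$. Since only $o^*N$ founders have died, $S_{t_1}=o^*$. ∎

#### 4.2.2 A Lyapunov Function

We now compare actual wealth with a convex function of virtual wealths. The device is in the spirit of the relative entropy method of Dafermos (1979).

**Lemma 6.** *$S_t=o^*$ for $t_1\le t\le\theta$.*

**Proof.** Let $\alpha=N^{-c_2}$, where $c_2>0$ will be chosen small. Work from $t_1$ up to and including the earlier of $\theta$ and the first date with $|S_t|>\alpha$. On this range $|S_t|\le2\alpha$. None of the negligible bounds below depends on $\alpha$.

Call founders and those born after $t_1$ *regular*. By Lemma 5, there are only $o^*N$ other individuals. Write $\sum'$ for $1/N$ times a sum over the regular individuals born so far, whether alive or dead.

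*Step 1: definition.* With $g=1+m\Delta-\delta x$, put
$$\phi(x,\Delta)=\langle g_+\rangle,\qquad \chi=\partial_\Delta\phi=\langle m\mathbf 1\{g>0\}\rangle,\qquad \psi=-\partial_x\phi=\langle\delta\mathbf 1\{g>0\}\rangle.$$
The function $\phi$ is even and convex in $\Delta$. Suppose $|\Delta|\le1/2$. For $0\le x\le1/2$ we have $\phi=1-2x/3$. For $x\ge1/2$, put $D=\Delta^2+4x(x-1)$. Integrating $g$ between its roots gives
$$\phi=1-\frac{2x}3+\frac{D_+^{3/2}}{12x^2},\qquad \psi=\frac23-\frac{(2x-1)D_+^{1/2}}{2x^2}+\frac{D_+^{3/2}}{6x^3}. \tag{7}$$
Where $D>0$,
$$\partial_\Delta\chi=\frac{D+\Delta^2}{4x^2\sqrt D},\qquad \partial_\Delta\psi=\frac{\Delta(\Delta^2+2x^2-3x)}{2x^3\sqrt D}. \tag{8}$$

Let $\Phi_t(z)=\sum'\phi(\tau_t-\tau_{b_k},z-S_{b_k})$. Each term is minimised at $z=S_{b_k}$. Terms of clock age at most $1/2$ are constant near $[-2\alpha,2\alpha]$. So the convex function $\Phi_t$ has a minimiser $y_t$ satisfying
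$$|y_t|\le\max\{|S_{b_k}|:\ k\text{ regular},\ \tau_{b_k}<\tau_t-1/2\}. \tag{9}$$
In particular, $y_t=0$ while $\tau_t\le5/4$. Our Lyapunov function is
$$G_t=\Phi_t(y_t)-W_t.$$

*Step 2: $G_t$ controls $h=|S_t-y_t|$.* By (6) and Lemma 2, $G_t+o^*$ is a sum over regular individuals of the non-negative terms
$$N^{-1}\big[g_k(\tau_t,y_t)_+-g_k(\tau_t,y_t)\mathbf 1\{k\text{ alive}\}\big].$$
We retain only dead founders whose genes have the opposite sign to $S_t-y_t$. For founders with that sign, $g_k(\tau_t,S_t)=g_k(\tau_t,y_t)-|m_k|h$.

Suppose $\tau_t>5/4$. As $|m|$ runs from $1/3$ to $1$, a founder's $g_k(\tau_t,y_t)$ rises from below $0$ to above $1/2$, with slope at most $3H$. It therefore lies in $[h/8,h/4]$ on an interval of genes of length at least $h/(24H)$. On that interval $g_k(\tau_t,S_t)\le-h/12$. By Lemma 1 these founders are dead, unless $h$ is negligible.

Suppose instead that $\tau_t\le5/4$. A founder has $g_k(\tau_t,0)\le m^2+\zeta$, and we may assume $\zeta\le h^2/64$. The genes with $g_k(\tau_t,0)\in[h^2/32,h^2/16]$ form an interval of length at least $h^2/96$. They have $|m|\ge h/8$, and hence $g_k(\tau_t,S_t)\le-h^2/16$.

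In the two cases we obtain
$$h^2\le CHG_t+o^*\quad(\tau_t>5/4),\qquad h^4\le CG_t+o^*\quad(\tau_t\le5/4). \tag{10}$$

*Step 3: the growth of $G_t$.* Lemma 5 and (5) give $G_{t_1}=o^*$. Since $\phi(0,\Delta)=1$, and (4) controls the variation of $\psi$ over a clock step,
$$\Phi_{u+1}(y_{u+1})\le\Phi_{u+1}(y_u)=\Phi_u(y_u)+B_{u+1}-B_u-(\Psi_u+o^*)(\tau_{u+1}-\tau_u).$$
Here $\Psi_u=\sum'\psi(\tau_u-\tau_{b_k},y_u-S_{b_k})$. Summing and using (5),
$$G_t\le\sum_{t_1\le u<t}(v_u-\Psi_u)(\tau_{u+1}-\tau_u)+o^*. \tag{11}$$

By Lemma 1, a regular individual who dies after $t_1$ has $\delta_k\ge1/(2H)$. For $|\lambda|\le1/(2H)$, such an individual has $\delta_k+\lambda m_k\ge0$. Only $o^*N$ individuals died earlier, and all but $o^*N$ of the living have $g_k(\tau_u,S_u)>0$. Therefore
$$v_u+\lambda X_u/N\le{\sum}'(\delta_k+\lambda m_k)\mathbf 1\{g_k(\tau_u,S_u)>0\}+o^*.$$

Take $\lambda=-\operatorname{sgn}(S_u-y_u)/(2H)$ and apply Lemma 2. Since $X_u/N=o^*$, $\Phi_u'(y_u)=0$, and $\chi$ is non-decreasing in $\Delta$, we obtain
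$$v_u-\Psi_u\le{\sum}'\Theta_k+o^*,\qquad \Theta_k=\psi(x,\Delta)-\psi(x,\Delta')-\frac{|\chi(x,\Delta)-\chi(x,\Delta')|}{2H}.$$
Here $x=\tau_u-\tau_{b_k}$, while $\Delta=S_u-S_{b_k}$ and $\Delta'=y_u-S_{b_k}$ lie in $[-4\alpha,4\alpha]$.

While $\tau_u\le5/4$, only founders contribute, and $\Delta'=0$. By (8), $\psi$ is then non-increasing in $|\Delta|$, so $\Theta_k\le0$. Thus $G_t\le o^*$ while $\tau_t\le5/4$.

In general there are three ranges of age.

- If $x\le1-8\alpha^2$, then $g\ge0$ for every gene, so $\Theta_k=0$.
- If $x\ge1+8\alpha H$, then (8) gives $|\partial_\Delta\psi|/\partial_\Delta\chi\le4\alpha/(x-1)\le1/(2H)$. So $\Theta_k\le0$.
- In between, the two values of $D$ differ by at most $16\alpha^2$. By (7), $\Theta_k\le C\min\{\alpha,\ \alpha^2/\sqrt{(x-1)_+}\}$.

The last bound is monotone in $x$ and integrates to at most $CH^{1/2}\alpha^{5/2}$ over its range. Its Riemann sums along the clock exceed the integral by at most $o^*$. There are at most $2HN$ individuals, so (11) gives
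$$G_t\le CH^2\alpha^{5/2}+o^*.$$

*Step 4: conclusion.* By (10), $|S_t-y_t|\le CH^2\alpha^{5/4}+o^*$. Choose $c_2$ so small that this error term and $|S_{t_1}|$ are at most $\alpha^{5/4}$. Induction using (9) gives
$$|S_t|\le(2\tau_t+1)\,CH^2\alpha^{5/4}.$$
For small $\gamma$ this is less than $\alpha$. The range therefore extends to $\theta$. ∎

### 4.3 Proof of Main Result: Concluding Stage

#### 4.3.1 The Renewal Equation

By Lemmas 1, 2, 5 and 6, at any date $t\le\theta$ the following holds for all but $o^*N$ of the individuals born so far: $k$ is alive if and only if $\delta_k(\tau_t-\tau_{b_k})<1$.

Let the measure $\mathsf B$ put mass $1/N$ at each $\tau_{b_k}$. By Lemma 2 and (4), the proportion of living agents with genes in an interval $I$ is
$$\big\langle\mathbf 1\{m\in I\}\,\mathsf B(\tau_t-1/\delta,\ \tau_t]\big\rangle+o^*. \tag{12}$$

The lifetime $1/\delta$ of a uniform gene is at least $1$. Its tail is $\bar F(x)=1-\sqrt{1-1/x}$ for $x\ge1$. Let $\mathsf U$ be its renewal measure, including the atom at zero. Then $\mathsf U*\bar F=1$ and $\mathsf U[0,\sigma]\le\sigma+1$.

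Taking $I=[-1,1]$ in (12) gives $\mathsf B*\bar F=1+o^*$ at each $\tau_t$. By the Hölder continuity of $\bar F$, this holds on all of $[0,\tau_\theta]$. Convolving with $\mathsf U$ yields $\mathsf B[0,\sigma]=\mathsf U[0,\sigma]+o^*$ on that interval.

Uniformly over intervals, the empirical distribution of $p$ is thus within $o^*$ of the probability measure with density
$$f_\tau(p)=\mathsf U\Big(\tau-\frac1{4p(1-p)},\ \tau\Big],\qquad \tau=\tau_t. \tag{13}$$

This measure is a mixture, over ages $x\le\tau$, of the uniform law conditioned on $\delta x<1$. Under it $\delta$ has mean at least $c/(1+\tau)$. Since $\tau\le H^{5/6}$, we have $v_\theta>1/H$. Also $B_\theta\le\tau_\theta+1+o^*<H$. Lemmas 4 and 6 give the other two conditions in (3). Hence $\theta=\lfloor d\sqrt N H^{1/3}\rfloor$.

#### 4.3.2 Asymptotics

**Theorem 3 (Erickson 1970).** *If a non-arithmetic lifetime distribution has a tail $\bar F$ that is regularly varying with index $-1$, then for each fixed $h>0$,*
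$$\mathsf U(\tau,\tau+h]\sim h\Big/\int_0^\tau\bar F(x)\,dx\qquad(\tau\to\infty).$$

Here $\bar F(x)\sim1/(2x)$. Summing over short intervals gives $\mathsf U(\tau-h,\tau]\sim2h/\log\tau$, uniformly for $1\le h\le\tau/2$. It also gives $\mathsf U[0,\tau]=O(\tau/\log\tau)$. By (13),
$$f_\tau(p)=\frac{1+o(1)}{2p(1-p)\log\tau}\qquad\text{uniformly for }4p(1-p)\ge2/\tau, \tag{14}$$
and the remaining values of $p$ have mass $O(1/\log\tau)$. It follows that $v_t\sim2/\log\tau_t$ as $\tau_t\to\infty$, and that $v_t\ge c/\log(2+\tau_t)$ throughout.

After $t_1$, Lemma 4 gives $\kappa_t\sim\sqrt{2/(\pi Nv_t)}$. At the date $t=Td\sqrt N$ we therefore have
$$cT\le\tau_t\le CT\sqrt{\log(2+\tau_t)},$$
so $\log\tau_t\sim\log T$. Negligible errors are $o(1/\log T)$.

Parts (a) and (b) now follow by integrating (14) and using the symmetry of $f_\tau$. The mean squared deviation in (c) is $(V_t+X_t^2)/4\sim N/(2\log T)$. The bound on $\Lambda_t$ follows from (1). This proves Theorem 1. ∎

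## 5 Conclusion

Sorting in the El Farol bar problem does not require anyone to learn. In the regimes of Theorems 1 and 2, bankruptcy and blind replacement bring a large population close to a pure Nash equilibrium. In the first regime the mechanism is explicit: randomising is slightly costly, and the lifetimes of agents who hardly randomise have infinite mean.

Several questions remain open. For $R=1$ we have not described the limit $t\to\infty$ at fixed $N$, or endowments of order $\sqrt N$ and below. Proposition 2 rules out complete sorting for fixed $R<1$, but does not establish the clustering seen by Hod and Nakar (2002). Finally, the proofs use the symmetry between the two actions and do not cover capacities other than one half.

## A First Appendix

### A.1 Proof of Lemma 1

By (F1), $\Pr(A_{-i}=0)=\kappa_u+O(1/V_u)$. So by (2), before $\theta$ the conditional expected payoff is
$$-m_is_u-\delta_i\kappa_u+O(HN^{-1/2-\varepsilon}).$$
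The accumulated error is $O(dH^2N^{-\varepsilon})$.

Apply Azuma's inequality to each place and each range of dates. There are polynomially many of these. The centred payoffs sum to at most $(d\sqrt N H)^{1/2}\log N=o^*d$ in absolute value. This proves the first assertion.

For the second, sum over places and note that each replacement adds between $d$ and $d+1$ to total wealth. ∎

### A.2 Proof of Lemma 2

The values $\tau_{b_k}$ and $S_{b_k}$, and the event $b_k\le\theta$, are determined before $m_k$ is drawn. For fixed parameters, the terms $(F_k-\langle F_k\rangle)\mathbf 1\{b_k\le\theta\}$ are thus martingale differences bounded by $CH$.

By Azuma's inequality, all block sums are $O(N^{2/3})$, simultaneously for parameters on a grid of mesh $1/N$. We let the grid cover $|y|\le2/3$.

Moving to a neighbouring grid point changes $g_k$ by $O(1/N)$. It changes an indicator only if $|g_k-y|\le C/N$, or if $m_k$ is within $1/N$ of an endpoint of $I$. The numbers of such individuals are bounded by grid sums and their differences. By (4) they are $o^*N$. The last assertion follows from (4) in the same way. ∎

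### A.3 Proof of Lemma 3

The idea is that a few individuals have little influence on the winning action. Over a suitable window their wealths spread out almost independently.

Put $n=\lfloor N/H^3\rfloor$. Fix a date $t$, a level $j$, an integer $h$, and a point $z\in[-3,3]$ on a grid of mesh $1/N$. Let $t_0=\max(t-n,0)$. Let $\mathcal E$ be the event that $t\le\theta$, that $|S_t-z|\le1/N$, and that $e=1$ in exactly $h$ weeks of $[t_0,t)$.

If $t_0>0$, condition on the history up to $t_0$ and call those born by then *old*. If $t_0=0$, condition on nothing and call nobody old.

The clock advances negligibly over the window. By Lemma 1, on $\mathcal E$ an old individual with wealth in $(j-1,j]$ at $t$ satisfies $|g_k(\tau_{t_0},z)|\le\zeta_0$, for a fixed negligible $\zeta_0$. Let $\mathcal K$ consist of the old individuals satisfying this inequality, together with all labels $k\le M$ that are not old.

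*One individual.* If $k$ is alive at $u\in[t_0,t]$, define $U_k(u)$ as the probability of reaching wealth in $(j-1,j]$ at date $t$ in the following auxiliary experiment. The remaining winning actions are fixed so as to bring the count to $h$. The individual acts independently and is never replaced. The order of the winning actions does not affect this probability.

For a living individual, set $U_k=0$ if the count $h$ is unattainable. Set $U_k=0$ after death, and $U_k=p^*:=\log^4N/d$ before birth.

We claim that at birth the mean of $U_k$ over the gene is at most $p^*$. Suppose $l\le n$ weeks remain, with winning actions summing to $\Delta$. The sum of $a_ke$ has mean $m\Delta$ and variance $l\delta$. At most one value $y_0$ of this sum reaches the target, and $y_0\le-d/2$.

Put $\omega=\sqrt{1+l\delta}$. By Bernstein's inequality, the probability is smaller than every power of $1/N$ unless $|m\Delta-y_0|\le\omega\log^2N$. That condition forces $|\Delta|\ge d/4$. The genes that satisfy it with $\omega\in[2^i,2^{i+1})$ therefore have measure at most $C2^i\log^2N/d$. Each has probability at most $C2^{-i}$, by (F1). Summing over the $O(\log N)$ values of $i$ proves the claim.

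Let $U_k^0=U_k(t_0)$ for old individuals, and $U_k^0=p^*$ otherwise. For the old, (F1) gives $U_k^0\le C/\sqrt{n\delta_k}$. By Lemma 2, only $o^*N$ of them belong to $\mathcal K$. Since $\langle\delta^{-3/4}\rangle<\infty$, we have $\sum_{k\le M}\delta_k^{-3/4}\le HM$ with probability tending to one. Hölder's inequality gives
$$\Sigma:=\sum_{k\in\mathcal K}U_k^0\le Mp^*+Cn^{-1/2}(o^*N)^{1/3}(HM)^{2/3}=o^*\sqrt N.$$
Choose $c_1\le1/100$ so that this bound is at most $\rho^4\sqrt N$. The event $\Sigma\le\rho^4\sqrt N$ is determined by the conditioning, and we work on it.

*Several individuals.* Fix $q$ labels in $\mathcal K$, where $q$ is a large constant. Define a new law $Q$ by changing each week of the window before $\theta$ as follows. Draw $e$ from its true conditional law. Draw the actions of the living labelled individuals from their own laws, independently of $e$. Then draw the other actions from their true conditional law given these choices.

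By (F1), the labelled actions alter the probability of either value of $e$ by at most $Cq\sqrt{H/N}$. By (3) and (F2), each value has probability at least $c/H$. So the one-week likelihood ratio $\ell$ of the true law to $Q$ satisfies $|\ell-1|^2\le C_q/n$. It has conditional $Q$-mean one, so $\ell^q$ has conditional mean at most $1+C_q/n$. The likelihood ratio over the whole window therefore has a $q$th moment bounded by a constant.

Under $Q$, the product of the $q$ processes $U_k$, stopped at $\theta$, is a supermartingale. Indeed, given $e$, the labelled individuals act independently, and each factor keeps its mean unless the count becomes unattainable. Deaths only reduce the product, and births do not increase its mean.

On $\mathcal E$, the product equals one at $t$ if all $q$ individuals have wealth in $(j-1,j]$. This joint event thus has $Q$-probability at most $\prod U_k^0$. By Hölder's inequality its true probability is at most $C_q\prod(U_k^0)^{1-1/q}$.

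Let $Z$ count the members of $\mathcal K$ with wealth in $(j-1,j]$ at $t$. Summing over sets of $q$ labels,
$$E\Big[\binom Zq\mathbf 1_{\mathcal E}\Big]\le C_q\Big(\sum_{k\in\mathcal K}(U_k^0)^{1-1/q}\Big)^q\le C_qM\Sigma^{q-1}.$$
Hence $\Pr(\mathcal E,\ Z>\rho^3\sqrt N)\le C_qM\rho^q$. There are at most $N^{1/\varepsilon+4}$ choices of $(t,j,h,z)$. Taking $q$ large completes the proof. ∎

## B Second Appendix

In Sections B.1–B.3 we have $R>1$. We may assume $rN\ge1$, since otherwise Theorem 2 is trivial. The constants $c,C$ are absolute.

Arguments in which a lucky run of experiments reaches a satisfactory state are familiar from satisficing models such as Pazgal (1997). Here wealth is unbounded and some places may change hands forever, so we apply the idea to subgroups.

### B.1 Viable Groups

For a set $J$ of places, let $I$ be its complement, and let $A_I,X_I,V_I$ be the corresponding partial sums. Call a non-empty $J$ *viable* if, holding the genes in $I$ fixed, some choice of genes in $J$ gives $r+E[a_je]\ge r/2$ for every $j\in J$.

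**Lemma 7.** *If $J$ is empty or is not viable, then, whatever genes it currently holds,*
$$E[A_Ie]\le Cr^{-1/2}-c\sqrt N\,\Lambda.$$

**Proof.** By (F1) and (1), $E|A|\ge c(\sqrt V+|X|)\ge c\sqrt N\Lambda$. This settles the empty case. Let $k=|J|\ge1$. We first show that
$$k\le\max\Big\{4,\ \frac{C}{r\sqrt{1+V_I}}\Big\},\qquad |X_I|\le C\sqrt k. \tag{15}$$

For the first bound, suppose $k>4$. Let $s(h)$ and $X(h)$ be the values of $s$ and $X$ when $h$ members of $J$ surely go and the rest surely stay. By (2), non-viability implies that $s(0)<0<s(k)$ and that no $s(h)$ is zero. Choose $h$ with $s(h)<0<s(h+1)$. By symmetry we may assume $k-h\ge k/2$.

By (F4), $X(h+1)>-1$, so $X(h)>-3$. Let each of the $k-h$ stayers go with probability $b$. At $b=4/k$ we have $X\ge1$, and so $s\ge0$. Hence $s=0$ for some $b\le4/k$. At that point $\delta_j\le16/k$ throughout $J$, and (2) and (F1) give
$$E[a_je]\ge-\frac{C}{k\sqrt{1+V_I}}.$$
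Non-viability gives the first bound.

For the second, note that a sum $Y$ of an even number of independent signs, with sufficiently large mean $x$ and any variance $v$, satisfies
$$E[\operatorname{sgn}Y]\ge cx\Pr(Y=0).$$
If $x\le2\sqrt v$, this follows from (F1) and (F2). Otherwise Chebyshev's inequality gives $E[\operatorname{sgn}Y]\ge1/2$, while (F3) gives $\Pr(Y=0)\le C/x$.

Suppose $X_I\ge C_1\sqrt k$. Give every member of $J$ the gene $-\mu$, where $\mu=\min\{1,X_I/(2k)\}$. Then $A_{-j}$ has mean $x\ge X_I/2$, and $\mu x\ge C_1/2$. For large $C_1$, the first expression in (2) is non-negative, contradicting non-viability. Negative $X_I$ is symmetric. This proves (15).

In particular, $k\le C_2/r$. If $V>2C_2/r$, then $V_I\ge C_2/r$, so $k\le Cr^{-1/2}$. The lemma then follows from $E[A_Ie]\le k-E|A|$.

If $V\le2C_2/r$, then (2) gives $E[A_Ie]\le|X_I|\le Cr^{-1/2}$. Also
$$\sqrt N\Lambda\le\frac{V+|X_I|+k}{\sqrt N}\le\frac{C}{r\sqrt N}\le Cr^{-1/2},$$
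and the lemma follows again. ∎

### B.2 A Viable Group Can Escape Poverty

**Lemma 8.** *For every $K\ge d$ there are $n$ and $p_0>0$, depending only on $N,R,K$, with the following property. Let $K'>K+n$. Suppose that at date $t$ no wealth lies in $(K,K']$, and that the set $J$ of places with wealth at most $K$ is viable. Then, with conditional probability at least $p_0$, every wealth exceeds $K$ at all dates in $[t+n,\ t+K'-K]$.*

**Proof.** Throughout this period the occupants of $I$ survive with wealth above $K$. Put $\iota=r/(8N)$, and call a gene *flexible* if $|m|\le1-\iota$. We prescribe a bounded number of events, each with conditional probability bounded below in terms of $N$ and $R$.

First, for $\lceil K\rceil$ weeks, let each place in $J$ play the more likely action of its occupant at date $t$. Let the winning action be the more likely one given these actions, and let all newborns be flexible. Every place in $J$ on the losing side changes hands. The remaining inflexible occupants of $J$ therefore all lean the same way, say towards going. Wealth in $J$ is at most $K_1=K+R\lceil K\rceil$.

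Second, for $\lceil K_1\rceil$ weeks, we steer $J$ towards a target profile. All newborns receive flexible genes within $2\iota$ of their target. There are two cases.

- Suppose the bar is crowded with probability at least $1/2$ when all of $J$ go. Take the target supplied by viability. Let all of $J$ go and let the bar be crowded. Every place in $J$ changes hands.
- Otherwise take the target $m_j=1$, which gives $E[a_je]\ge0$. Let flexible occupants stay, let inflexible ones go, and let the bar be uncrowded. All flexible occupants are replaced, and the others are already within $\iota$ of the target.

Each partial derivative of $E[a_je]$ with respect to a gene is at most $1$ in absolute value. So while the genes in $J$ remain within $2\iota$ of the target, every place in $J$ has expected payoff at least $r/4$.

Third, draw in advance a potential replacement gene for each place in $J$ and each of the next $n'$ weeks. Condition on all of them being within $2\iota$ of the target. Choose $n'$ large. By Azuma's inequality, with probability at least $1/2$, every centred cumulative payoff in $J$ after $l$ weeks exceeds $K-rl/4$, for all $l\ge n'$.

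Replacement only raises the wealth held in a place. On this event, induction on $l$ shows that all wealth in $J$ exceeds $K$ from week $n'$ of this step until the end of the period, with no further replacements. ∎

### B.3 Proof of Theorem 2

Fix an integer $L$. Choose $d=K_1<K_2<\dots<K_{L+1}$ successively so that
$$K_{j+1}-K_j>R+1+Ln_j/p_j,$$
where $n_j$ and $p_j$ are supplied by Lemma 8 for $K=K_j$.

Call a date *$j$-open* if no wealth lies in $(K_j,K_{j+1}]$ and the places with wealth at most $K_j$ form a viable set. Select the first $j$-open date, then the first one at least $n_j$ weeks later, and so on. Each selected date accounts for at most $n_j$ open dates. By Lemma 8, the gap to the next selected date is at least $K_{j+1}-K_j$ with conditional probability at least $p_j$. The martingale strong law shows that $j$-open dates almost surely have upper density at most $1/L$.

Call a pair $(t,j)$ *exceptional* if $t$ is $j$-open or some wealth lies in $(K_j,K_{j+1}]$. At most $N$ of these bands are occupied at any date. Exceptional pairs therefore have upper density at most $(N+1)/L$.

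With $w_i(t)$ the wealth in place $i$, consider
$$Z_t^j=\sum_i\big(w_i(t)-K_j-R\big)_+.$$
This process is non-negative and has bounded increments. At a pair that is not exceptional, its increment is exactly the total payoff of the places with wealth above $K_j$. By Lemma 7, the conditional mean increment is at most
$$\tfrac{R+1}2\big(rN+Cr^{-1/2}-c\sqrt N\,\Lambda_t\big).$$
At an exceptional pair it exceeds this expression by at most a constant depending on $N$ and $R$.

Average over $j$ and over dates, and apply the martingale strong law. Since $Z_t^j\ge0$, almost surely
$$c\sqrt N\limsup_{t\to\infty}\frac1t\sum_{u<t}\Lambda_u\le rN+Cr^{-1/2}+\frac{C(N,R)}L.$$
Letting $L\to\infty$ proves the theorem. ∎

### B.4 Proof of Proposition 2

The population loses at least $N(1-R)/2$ each week, and each replacement adds less than $d+1$. So at least $tN(1-R)/(2(d+1))-O(1)$ individuals die by date $t$.

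All but $N$ of those born have died. By the strong law, asymptotically half of the dead had $p\in[1/4,3/4]$. Apart from founders, each of them lived at least $d$ weeks and contributed at least $1/(4N)$ to $\Lambda$ in each of those weeks. The lower limit is therefore at least
$$\frac{(1-R)\,d}{16(d+1)}\ge\frac{1-R}{32}.$$
∎
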